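\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amsfonts}
\usepackage{booktabs}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{\LARGE \bf Separating Lanes Instead of Prices: Tight Efficiency Bounds\\ for Local Control of Traffic Networks with Mixed Autonomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Selfish routing can be very inefficient when human-driven and autonomous vehicles share roads, and tolls that treat all vehicles alike may be of little help. We show that this changes once each road can sort its traffic into lanes and hold vehicles at its entrance, with the waiting counted as delay. Consider any network with inelastic demand, $m\ge2$ vehicle types with equal toll sensitivity, and Bureau of Public Roads latencies of a common degree $\sigma$. Let every road have at least $L$ identical lanes, and let the space taken by two types on a road differ by a factor of at most $k$. We give a lane policy that sees only the road's own flow, and a fixed toll that depends on neither the type nor the demand, under which every equilibrium costs at most
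\[
\Big(\frac{L}{L-q+q\,k^{-1/(q(\sigma+1))}}\Big)^{\sigma},\qquad q=\min\{L,m-1\},
\]
times the social optimum. When $L\ge m$ this is bounded independently of $k$. For all values of the parameters, the factor is exactly the best possible among local policies that treat the types symmetrically and post one travel time per type. This holds even if they are aided by differentiated tolls that are fixed before the demand is known. For general smooth convex increasing latencies, a local policy and a toll on travel time make every equilibrium as good as optimal routing on roads narrowed by at most $\min\{m-1,\frac12\ln k\}$ lanes.
\end{abstract}

\section{INTRODUCTION}

Autonomous vehicles can keep shorter headways than human drivers, so they promise to move more traffic on existing roads \cite{lioris}. The size of this benefit varies from road to road, and for many years such vehicles will be mixed with conventional ones. When all users choose their own routes, the total delay can exceed the optimum by a factor that grows without bound in the \emph{asymmetry} $k$, the largest ratio between the amounts of space that two vehicle types take on one road \cite{routing}. Replacing human-driven vehicles by autonomous ones can even increase the delay \cite{mehrwill}.

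Tolls are the classical remedy. Lazar, Coogan and Pedarsani \cite{source} studied them on parallel roads with affine latencies and made two observations. First, the best \emph{undifferentiated} toll, which charges all vehicles alike, can lose a factor proportional to $k$. Second, optimal routing keeps the vehicle types apart as far as it can. They enforced this separation with type-dependent tolls computed from an optimal routing. They then asked about latencies of higher degree, about general networks, and about combining tolls with direct control of vehicles.

In this paper we use the second observation to overcome the first. Types can be separated \emph{within} a road, by a controller that knows nothing about the rest of the network. We let each road assign its vehicles to lanes and hold them at the entrance, as a ramp meter does. Route choice remains selfish, and all waiting is charged to the social cost. With this additional instrument, the heterogeneous routing game becomes a convex problem at the expense of a small amount of road width, which we determine exactly.

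We prove the following for general networks with inelastic demand, equal toll sensitivity and $m$ types. The first three items assume Bureau of Public Roads (BPR) latencies of a common degree $\sigma$.
\begin{itemize}
\item A local lane policy and one fixed, undifferentiated, demand-independent toll make every equilibrium optimal for a network whose roads are narrower by at most $\min\{m-1,\ln k/(\sigma+1)\}$ lanes (Theorem~\ref{thm:main}). For $\sigma=4$ and $k\le3$ this is less than a quarter of a lane, for any number of types.
\item The resulting approximation factor is exactly optimal among local, type-symmetric policies that post one travel time per type. The lower bound allows arbitrary differentiated tolls, provided they are fixed and demand-independent (Theorem~\ref{thm:lower}).
\item Even with random lane assignment and flow-dependent differentiated tolls, a local scheme can have a guarantee independent of $k$ only if roads have at least $m$ lanes. In that case our factor is optimal as $k\to\infty$ (Theorem~\ref{thm:any}).
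\item For smooth convex increasing latencies, a toll on travel time limits the loss to $\min\{m-1,\frac12\ln k\}$ lanes. On roads with at least $m$ lanes, random lane assignment limits it to $m-1$ lanes without holding any vehicle (Theorem~\ref{thm:general}).\\
\end{itemize}

\noindent\textbf{Previous Work. }With one vehicle type, equilibria solve a convex program and marginal cost tolls are optimal \cite{beckmann}. For BPR latencies of a common degree, there is an optimal fixed toll that does not depend on the demand \cite{diot}. That is the toll we use. With several types a potential function generally fails to exist \cite{farokhi}, and the untolled Price of Anarchy bound of \cite{routing} for general $k$ is of order $k^\sigma$.

Differentiated tolls are known to make every equilibrium optimal when two types have the same asymmetry on all roads \cite{mehrpricing}. The same is true for affine latencies, on parallel roads \cite{source,multitype} and on general networks \cite{role}. All these tolls are computed from an optimal routing for the given demand. For undifferentiated tolls and affine latencies, \cite{role} proves the guarantee $4k^2/(3k+1)$, again with known demand. We know of no earlier scheme for heterogeneous networks that works without knowing the demand and has a guarantee independent of $k$.

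Lane assignment in mixed autonomy has been studied for maximizing the capacity of one road \cite{influence}, for planning dedicated lanes \cite{chen}, and for pricing a highway segment \cite{tolllane}. Priced priority lanes with one vehicle type are analyzed in \cite{priority}. Our policies are coordination mechanisms in the sense of \cite{ckn}. The idea of improving equilibria by deliberate local delays comes from that literature, both in routing \cite{cmp} and in scheduling on unrelated machines \cite{caragiannis,cole}. Our packing step is a divisible form of bin packing with fragile objects, and filling in order of fragility is taken from \cite{fragile}. Comparing an equilibrium with a handicapped optimum follows \cite{rt}, and our use of variational inequalities follows \cite{css}.

\section{MODEL}

We consider a directed network with $n$ roads and $m\ge2$ vehicle types, and write $[n]=\{1,\dots,n\}$. A commodity has an origin, a destination, a type, and a fixed amount of nonatomic demand, which may be split among simple paths. A \emph{routing} $f$ meets all demands and lists the flow $f_{ij}$ of type $j$ on road $i$. The routings form a compact convex set.

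Road $i$ has $L_i\ge1$ identical lanes. The \emph{weight} $w_{ij}>0$ is the space that a vehicle of type $j$ takes on this road, including its headway. A lane carrying flows $x_1,\dots,x_m$ has \emph{load} $y=\sum_jw_{ij}x_j$ and latency $\phi_i(y)$. Except in Theorem~\ref{thm:general}, we use the BPR form
\begin{equation}\label{eq:bpr}
\phi_i(y)=t_i+a_iy^\sigma,\qquad t_i,a_i\ge0,\quad\sigma\ge1 .
\end{equation}
Each lane is thus a road in the sense of \cite{source,multitype}. The asymmetry of road $i$ is $k_i=\max_{j,j'}w_{ij}/w_{ij'}$. As in \cite{source}, the type that takes the least space may differ between roads.\\

\noindent\textbf{Lane policies. }Given the flows $f_i=(f_{i1},\dots,f_{im})$ on road $i$, a \emph{lane policy} posts a travel time $\ell_{ij}(f_i)\ge\phi_i(0)$ for each type. It must distribute the flows among the lanes so that every lane carrying type $j$ has latency at most $\ell_{ij}(f_i)$. A vehicle placed in a faster lane is held at the entrance for the difference. Roads of constant latency are left uncontrolled, and we call roads of zero latency \emph{connectors}.

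A policy is \emph{local} if one rule determines the posted times from the road's own parameters and flows, and if renaming the types permutes the posted times accordingly. An ordinary shared road, on which every type is spread evenly over the lanes, is one such policy.

Tolls are transfers and do not enter the \emph{social cost}, but holding time does:
\[
C(f)=\sum_{i\in[n]}\sum_{j\in[m]}f_{ij}\,\ell_{ij}(f_i).
\]
We compare this with the \emph{social optimum} $C^*$, the least total latency available to a planner who dictates all routes and all lane choices. It is no larger than the optimal cost on shared roads.

We also use a benchmark with divisible roads. Suppose that road $i$ has real width $W_i>0$ and can be cut into finitely many strips, where a strip of width $\theta$ with load $y$ has latency $\phi_i(y/\theta)$. Let $C^*_W$ be the infimum of the total latency over all routings, cuts and assignments to strips. Lanes are strips of width one, so $C^*_L\le C^*$, where $C^*_L$ refers to the widths $L_i$.\\

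\noindent\textbf{Equilibria. }A user of type $j$ on road $i$ incurs the cost $c_{ij}=\ell_{ij}+\tau_{ij}$, where $\tau_{ij}$ is a toll. Tolls are \emph{fixed} if they are real constants, and undifferentiated if they do not depend on $j$. A routing is a Wardrop equilibrium if every commodity uses only its cheapest paths. Equivalently,
\begin{equation}\label{eq:vi}
\sum_{i,j}c_{ij}(f_i)\,f_{ij}\le\sum_{i,j}c_{ij}(f_i)\,f'_{ij}
\end{equation}
for every routing $f'$. An equilibrium exists whenever the costs are continuous in the flows \cite{smith}.

\section{SEPARATION AND TOLLING}

We first find the best use of a divisible road, and then show how much of it a road with whole lanes can reproduce. This gives the policy and its guarantee. After that we prove lower bounds and treat general latency functions. We drop the index $i$ when discussing a single road.\\

\noindent\textbf{Separation within a road. }Define
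\[
s_{ij}=w_{ij}^{\sigma/(\sigma+1)},\qquad z_i=\sum_js_{ij}f_{ij},
\]
and, for widths $W=(W_i)$,
\begin{equation}\label{eq:phi}
\Phi_W(f)=\sum_i\Big(t_i\sum_jf_{ij}+a_i\frac{z_i^{\sigma+1}}{W_i^\sigma}\Big).
\end{equation}
This function is convex, whereas the social cost on shared roads in general is not.

\begin{proposition}\label{prop:divisible}
With latencies \eqref{eq:bpr}, the least total latency of a routing $f$ on divisible roads of widths $W$ is $\Phi_W(f)$. Hence $C^*_W=\min_f\Phi_W(f)$.
\end{proposition}
\begin{proof}
Consider a strip of width $\theta$ with flows $x_j$, and let $\zeta=\sum_js_jx_j$. We have $s_jx_j=x_j^{1/(\sigma+1)}(w_jx_j)^{\sigma/(\sigma+1)}$, so H\"older's inequality gives
\[
\zeta^{\sigma+1}\le\Big(\sum_jx_j\Big)\Big(\sum_jw_jx_j\Big)^\sigma .
\]
The total delay on the strip in excess of free flow is therefore at least $a\theta(\zeta/\theta)^{\sigma+1}$. The widths add up to $W$ and the numbers $\zeta$ add up to $z$. By Jensen's inequality, the excess delay on the road is at least $az^{\sigma+1}/W^\sigma$.

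For $z>0$, equality is attained by giving each type that is present its own strip of width $Ws_jf_j/z$. Type $j$ then has latency $t+as_j(z/W)^\sigma$.
\end{proof}

With whole lanes, some lanes may have to carry several types. For $\kappa\ge1$ and $q=\min\{L,m-1\}$, let
\begin{equation}\label{eq:omega}
\omega(L,m,\kappa)=L-q+q\,\kappa^{-1/q}.
\end{equation}
This number is positive. Since $1-e^{-x}\le\min\{1,x\}$,
\begin{equation}\label{eq:loss}
L-\omega(L,m,\kappa)\le\min\{m-1,\ln\kappa\}.
\end{equation}

\begin{lemma}\label{lem:pack}
Let type $j$ have total load $b_j\ge0$ and a limit $y_j>0$. Suppose that $\max_jy_j\le\kappa\min_jy_j$ and
\[
\sum_jb_j/y_j\le\omega(L,m,\kappa).
\]
Then the loads can be distributed among $L$ lanes so that every lane carrying type $j$ has load at most $y_j$.
\end{lemma}
\begin{proof}
Order the types so that $y_1\le\dots\le y_m$, and pour them into the lanes in this order. Let $j(l)$ be the first type poured into lane $l$, and close that lane when its load reaches $y_{j(l)}$. This respects all limits.

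Suppose that some load remains after $L$ lanes have been closed, and let $j(L+1)$ be the first type with load remaining. Lane $l$ contains only types $j\le j(l+1)$. Its contents therefore contribute at least $r_l=y_{j(l)}/y_{j(l+1)}$ to $\sum_jb_j/y_j$.

The sequence $j(l)$ is nondecreasing, so at most $q$ of the numbers $r_1,\dots,r_L$ differ from one. Their product is $y_{j(1)}/y_{j(L+1)}\ge1/\kappa$. Apply the inequality of arithmetic and geometric means to $q$ of them that include all those different from one. This gives $\sum_lr_l\ge L-q+q\kappa^{-1/q}$. Adding the remaining load yields $\sum_jb_j/y_j>\omega(L,m,\kappa)$, a contradiction.
\end{proof}

\noindent\textbf{Undifferentiated tolls. }The \emph{sorting policy} imitates a divisible road of width
\[
W_i=\omega\big(L_i,m,k_i^{1/(\sigma+1)}\big)
\]
by posting the travel times
\begin{equation}\label{eq:policy}
\ell_{ij}(f_i)=t_i+a_is_{ij}\,(z_i/W_i)^\sigma .
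\end{equation}
We combine it with the single-type toll of \cite{diot},
\begin{equation}\label{eq:toll}
\tau_i=-\frac{\sigma}{\sigma+1}\,t_i .
\end{equation}
The guarantee is stated in terms of
\begin{equation}\label{eq:Lambda}
\Lambda(L,m,k)=\Big(\frac{L}{\omega(L,m,k^{1/(\sigma+1)})}\Big)^\sigma .
\end{equation}
If $m\le L$, then $\Lambda$ increases to $(L/(L-m+1))^\sigma$ as $k\to\infty$. If $m>L$, then $\Lambda=k^{\sigma/(L(\sigma+1))}$.

\begin{theorem}\label{thm:main}
Consider any network with latencies \eqref{eq:bpr} and any demand. The times \eqref{eq:policy} define a local lane policy. Under this policy and the toll \eqref{eq:toll}, the equilibria are exactly the minimizers of $\Phi_W$, and each has social cost $C^*_W$. If every road with $a_i>0$ has at least $L$ lanes and asymmetry at most $k$, then
\[
C^*_W\le\Lambda(L,m,k)\,C^* .
\]
\end{theorem}
\begin{proof}
We first check that the posted times can be met. If $z=0$, the road is empty. Otherwise set $b_j=w_jf_j$ and $y_j=w_j^{1/(\sigma+1)}z/W$. These limits differ by a factor of at most $k_i^{1/(\sigma+1)}$, and
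\[
\sum_j\frac{b_j}{y_j}=\frac Wz\sum_js_jf_j=W .
\]
By Lemma~\ref{lem:pack}, type $j$ can be confined to lanes of latency at most $t+ay_j^\sigma$, which is the time in \eqref{eq:policy}. Locality is clear from the formula.

Multiplying \eqref{eq:policy} by $f_{ij}$ and summing gives $C(f)=\Phi_W(f)$ for every routing. Moreover,
\[
c_{ij}=\frac{t_i}{\sigma+1}+a_is_{ij}\Big(\frac{z_i}{W_i}\Big)^\sigma=\frac1{\sigma+1}\,\frac{\partial\Phi_W}{\partial f_{ij}} .
\]
So \eqref{eq:vi} is the necessary and sufficient condition for $f$ to minimize the convex function $\Phi_W$. The minimum is $C^*_W$ by Proposition~\ref{prop:divisible}.

Finally, $\omega(L,m,\kappa)/L$ equals $\kappa^{-1/L}$ for $L\le m-1$, and equals $1-(m-1)(1-\kappa^{-1/(m-1)})/L$ for $L\ge m-1$. It is thus nondecreasing in $L$ and nonincreasing in $\kappa$. Hence $(L_i/W_i)^\sigma\le\Lambda$ whenever $a_i>0$. By \eqref{eq:phi} we get $\Phi_W\le\Lambda\Phi_L$, and so $C^*_W\le\Lambda C^*_L\le\Lambda C^*$.
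\end{proof}

\begin{remark}\label{rem:toll}
The toll \eqref{eq:toll} is a rebate. A sufficiently large flat fee per trip makes every total payment nonnegative and does not change the equilibria. One can also charge $\sigma(\ell_{ij}-t_i)$ instead, which is a common price per unit of congestion delay. This multiplies all costs by $\sigma+1$ and gives the same equilibria. In either form the payment can be computed without knowing the vehicle type, although the lane controller must recognize it.
\end{remark}

\begin{remark}
The policy may be run faster when the traffic packs well. Replace $z/W$ in \eqref{eq:policy} by any $p\in[0,z/W]$ for which the posted times can be met. For every $z'\ge0$, Young's inequality gives
\[
(\sigma+1)z'p^\sigma\le\frac{z'^{\,\sigma+1}}{W^\sigma}+\sigma Wp^{\sigma+1}\le\frac{z'^{\,\sigma+1}}{W^\sigma}+\sigma zp^\sigma .
\]
Inserting this into \eqref{eq:vi} shows that every equilibrium $f$ still satisfies $C(f)\le\Phi_W(f')$ for all routings $f'$.
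\end{remark}

The scheme removes the paradox of \cite{mehrwill}, and the policy is useful even where tolls are unavailable. Let $\xi(\sigma)=\sigma(\sigma+1)^{-(\sigma+1)/\sigma}$.

\begin{corollary}
Use the sorting policy in the setting of Theorem~\ref{thm:main}.
\begin{itemize}
\item[(a)] Suppose that $w_{ij'}\le w_{ij}$ on every road. Under the toll \eqref{eq:toll}, converting any demand from type $j$ to type $j'$ does not increase the equilibrium cost.
\item[(b)] With no tolls, every equilibrium costs at most $\Lambda(L,m,k)\,C^*/(1-\xi(\sigma))$.
\end{itemize}
\end{corollary}
\begin{proof}
For (a), keep the converted vehicles on their old paths. No $z_i$ increases, so the minimum of $\Phi_W$ does not increase.

For (b), note that $\xi(\sigma)=\max_{u\ge0}u(1-u^\sigma)$. Hence $z'z^\sigma\le z'^{\,\sigma+1}+\xi(\sigma)z^{\sigma+1}$. With zero tolls, \eqref{eq:vi} then gives $C(f)\le\Phi_W(f')+\xi(\sigma)C(f)$ for every routing $f'$.
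\end{proof}

\noindent\textbf{Optimality of the guarantee. }One might hope to do better with another local policy, or by differentiating the tolls after all. The next theorem shows that the factor in Theorem~\ref{thm:main} is exact.

\begin{theorem}\label{thm:lower}
Fix $L\ge1$, $m\ge2$, $k\ge1$, $\sigma\ge1$, a local lane policy and $\epsilon>0$. There is a network, made of connectors and of roads with $L$ lanes, asymmetry $k$ and latency $y^\sigma$, with the following property. For any fixed tolls on this network, differentiated or not, some demand has an equilibrium of cost at least $(\Lambda(L,m,k)-\epsilon)\,C^*$.
\end{theorem}
\begin{proof}
Let $q=\min\{L,m-1\}$, $\gamma=k^{1/(q(\sigma+1))}$ and $W=L-q+q/\gamma$, so that $\Lambda=(L/W)^\sigma$. We use $q+1$ of the types. Any other type has weight one and no demand. On each road the $q+1$ types play the \emph{roles} $0,\dots,q$ in some order. Role $r$ has weight $w_r=\gamma^{r(\sigma+1)}$, so $s_r=\gamma^{r\sigma}$ and the asymmetry is $k$.

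\emph{Step 1: a flow that packs badly.} Fix $\eta>0$. Define flows $f_r$ through their loads $b_r=w_rf_r$, where
\[
b_0=L-q+\eta,\qquad b_r=\gamma^{r-1}\quad(1\le r\le q).
\]
Then $z=\sum_rs_rf_r=\sum_rb_r\gamma^{-r}=W+\eta$. We claim that in every distribution of these loads among $L$ lanes, some role $r$ is present in a lane of load greater than $\gamma^r$.

Suppose not. Label each lane by the smallest role in it, give empty lanes the label $q$, and list the lanes by nondecreasing label. A lane with label $r$ has load at most $\gamma^r$. We show by induction on $r=0,\dots,q$ that at least $L-q+r+1$ lanes have label at most $r$.

For $r=0$ this follows from $b_0>L-q$. Now let $r\ge1$ and assume the statement for all smaller values. Then the first $L-q+r$ lanes have total load at most
\[
L-q+1+\gamma+\dots+\gamma^{r-1}<b_0+\dots+b_r .
\]
So a later lane contains one of the roles $0,\dots,r$, which proves the statement for $r$. For $r=q$ it requires $L+1$ lanes. This contradiction proves the claim.

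\emph{Step 2: the response of the policy.} For a positive integer $N$, let $d_r(N)$ be the time posted for role $r$ when the flows are $Nf_0,\dots,Nf_q$. By locality, it does not depend on which type plays which role. Let $*$ be a role that maximizes $d_r(N)/s_r$. Step 1, with all loads multiplied by $N$, gives
\begin{equation}\label{eq:dstar}
d_*(N)\ge s_*N^\sigma .
\end{equation}
Restrict $N$ to an infinite subsequence on which $*$ is constant and each ratio $d_r(N)/d_*(N)$ converges to a limit $\rho_r\in[0,s_r/s_*]$. We have $\rho_*=1$. Hence $g=\sum_r\rho_rf_r$ satisfies
\begin{equation}\label{eq:g}
0<s_*g\le W+\eta .
\end{equation}
Choose positive integers $A$ and $B_0,\dots,B_q$ such that $B_*=A$, $B_r/A>\rho_r$ for $r\ne*$, and
\[
g':=\sum_r\frac{B_r}Af_r\le(1+\eta)g .
\]

\emph{Step 3: the network.} Take $q+1$ disjoint directed rings of $M$ roads each, where $M>\max_rB_r$. Number the rings and the types $0,\dots,q$. On ring $h$, type $j$ has role $j+h$ modulo $q+1$. Each type thus plays each role on exactly one ring.

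For every type $j$, role $r$ and position $p\in[M]$, create a commodity of type $j$ with its own origin and destination. Its \emph{home path} consists of the $A$ consecutive roads that start at position $p$ on the ring where $j$ has role $r$. If $r\ne*$, it also has a \emph{second path}. This consists of the $B_r$ consecutive roads that start at position $p$ on the ring where $j$ has role $*$.

Connectors lead from the origin to the start of each of these paths, and from their ends to the destination. Origins have no incoming edges and destinations have no outgoing edges, so a commodity has no other simple path. The network does not depend on $N$.

\emph{Step 4: a bad equilibrium.} Let any fixed tolls be given. Give commodity $(j,r,p)$ the demand $Nf_r/A$, and put every commodity on its home path. Every ring road then carries flow $Nf_r$ in role $r$. For $r\ne*$, the second path takes longer than the home path by
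\[
B_rd_*(N)-Ad_r(N)=Ad_*(N)\Big(\frac{B_r}A-\frac{d_r(N)}{d_*(N)}\Big).
\]
By \eqref{eq:dstar} and the choice of $B_r$, this tends to infinity. For large $N$ it exceeds every toll difference, so the routing is an equilibrium. Its cost per ring road is
\[
N\sum_rf_rd_r(N)\ge N^{\sigma+1}s_*\,(g-o(1)).
\]

Now move every commodity with $r\ne*$ to its second path. Each ring then carries only the type that has role $*$ there, with flow $Ng'$ on every road. Spreading this flow evenly over the lanes costs
\[
Ng'\,(w_*Ng'/L)^\sigma=N^{\sigma+1}(s_*g')^{\sigma+1}/L^\sigma
\]
per ring road. By \eqref{eq:g}, the lower limit of the ratio of the equilibrium cost to $C^*$ is at least
\[
\frac{L^\sigma}{(1+\eta)^{\sigma+1}(s_*g)^\sigma}\ge\frac1{(1+\eta)^{\sigma+1}}\Big(\frac L{W+\eta}\Big)^\sigma .
\]
This exceeds $\Lambda-\epsilon$ if $\eta$ was chosen small enough.
\end{proof}

We next allow much more powerful instruments. A \emph{general local scheme} may assign lanes and holding times at random, with users minimizing their expected costs. It may also levy tolls that depend on the type and on the flows. We require only that two roads with the same parameters and the same flows offer each type the same expected cost.

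\begin{theorem}\label{thm:any}
Fix $L$, $m$ and $\sigma$. Let $\lambda(k)$ be the infimum, over general local schemes, of the worst ratio of an equilibrium's expected social cost to $C^*$. The worst case is taken over all demands and all networks of identical parallel roads with $L$ lanes, asymmetry $k$ and latency $y^\sigma$.
\begin{itemize}
\item[(a)] If $m\le L$, then $\lambda(k)$ and $\Lambda(L,m,k)$ both tend to $(L/(L-m+1))^\sigma$ as $k\to\infty$.
\item[(b)] If $m>L$, then $\lambda(k)\ge\Lambda(L,m,k)/\big(L(L+1)^{\sigma+1}\big)$, which tends to infinity with $k$.
\end{itemize}
\end{theorem}
\begin{proof}
Use types $0,\dots,q$ with $s_j=K^j$, where $K=k^{\sigma/(q(\sigma+1))}$. Any other type has weight one and no demand. Take $n$ identical parallel roads and demands $nf_j$.

Splitting every demand evenly is an equilibrium of every general local scheme. Its cost per road is at least the least total latency $c(f)$ with which $L$ lanes can carry $f$. A planner can instead give each type its own roads, in numbers proportional to $s_jf_j$ up to rounding. As $n\to\infty$, the planner's cost per road tends to $z^{\sigma+1}/L^\sigma$. Therefore
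\begin{equation}\label{eq:lambda}
\lambda(k)\ge c(f)\,L^\sigma/z^{\sigma+1}.
\end{equation}
Let $\zeta_{jl}$ be $s_j$ times the flow of type $j$ in lane $l$. For any types $j$ and $j'$, the total latency in that lane is
\begin{equation}\label{eq:mix}
\Big(\sum_h\frac{\zeta_{hl}}{s_h}\Big)\Big(\sum_hs_h^{1/\sigma}\zeta_{hl}\Big)^\sigma\ge K^{j'-j}\,\zeta_{jl}\,\zeta_{j'l}^\sigma .
\end{equation}

For (a), we have $q=m-1$. Let $s_0f_0=1$ and $s_jf_j=\eta>0$ for $j\ge1$. Take a sequence $k\to\infty$ along which $c(f)$ tends to its lower limit and the minimizing numbers $\zeta_{jl}$ converge. The lower limit is finite, because each type can be given its own lane.

By \eqref{eq:mix} with $j<j'$, no lane contains two types in the limit. So type $0$ occupies at most $L-m+1$ lanes in the limit. Using \eqref{eq:mix} with $j=j'=0$ and Jensen's inequality, we get $\liminf c(f)\ge(L-m+1)^{-\sigma}$. Insert this and $z=1+q\eta$ into \eqref{eq:lambda}, and let $\eta\to0$. This bounds $\liminf\lambda(k)$ from below as required. The matching upper bound is Theorem~\ref{thm:main}.

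For (b), we have $q=L$ and $K=\Lambda$. Let $s_jf_j=1$ for all $L+1$ types. Each type has a lane with $\zeta_{jl}\ge1/L$, and two types must have the same such lane. By \eqref{eq:mix}, $c(f)\ge KL^{-\sigma-1}$. Now use \eqref{eq:lambda} with $z=L+1$.
\end{proof}

\noindent\textbf{General latencies. }We now leave the BPR family and also show that holding can be avoided. Let each $\phi_i$ be nonnegative, and either constant or else convex, strictly increasing and continuously differentiable on $[0,\infty)$. We use the marginal cost tariff of a single-type road: a vehicle whose travel time on road $i$ is $\phi_i(y)$ pays $y\phi_i'(y)$. The payment depends on the vehicle only through its travel time.

\begin{theorem}\label{thm:general}
Consider any network with such latencies, any demand, and the marginal cost tariff. In each of the following cases, equilibria exist and all of them cost at most $C^*_W$.
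\begin{itemize}
\item[(a)] $W_i=\omega(L_i,m,\sqrt{k_i})$, under a suitable local lane policy. Here $L_i-W_i\le\min\{m-1,\frac12\ln k_i\}$.
\item[(b)] $W_i=L_i-m+1$, if $L_i\ge m$ for all $i$, under a suitable general local scheme. This scheme never holds a vehicle and never mixes types in a lane. It assigns each vehicle at random to one of the lanes of its type.
\end{itemize}
\end{theorem}
\begin{proof}
Consider a road with nonconstant latency, and let
\[
R(y)=y^2\phi'(y),\qquad\psi(y)=\phi(y)+y\phi'(y).
\]
The function $R$ is a continuous increasing bijection of $[0,\infty)$. The function $\psi$ is continuous and increasing, and $\psi(y)$ is the cost of a user with travel time $\phi(y)$. For $\nu\ge0$ define $y_j$ by $R(y_j)=\nu w_j$, and for $\nu>0$ let $u_j=w_jf_j/y_j$.

In both cases we choose $\nu$ as a function of the road's flows so that
\begin{equation}\label{eq:cert}
c_j\le\psi(y_j)\ \text{ for all }j,\qquad\sum_jf_j\tau_j\ge\nu W .
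\end{equation}
On an empty road we take $\nu=0$ and $c_j=\phi(0)$, which satisfies \eqref{eq:cert}. Assume now that the road is not empty.

In case (a), let $\nu$ be the unique solution of $\sum_ju_j=W$, and post the times $\phi(y_j)$. If $w_j\ge w_{j'}$, then $y_j\ge y_{j'}$. Since $\phi'$ is nondecreasing,
\[
(y_j/y_{j'})^2\le R(y_j)/R(y_{j'})\le k_i .
\]
By Lemma~\ref{lem:pack}, the posted times can be met. We have $c_j=\psi(y_j)$, and the revenue is $\sum_jf_jR(y_j)/y_j=\nu\sum_ju_j=\nu W$. So \eqref{eq:cert} holds. The solution $\nu$ is continuous in the flows and tends to zero with them, so the costs are continuous. The bound on $L_i-W_i$ is \eqref{eq:loss}.

In case (b), we apportion $W$ full lanes by Jefferson's divisor method. Let $\nu$ be the $W$th largest, counted with multiplicity, of the numbers
\[
R(w_jf_j/p)/w_j,\qquad j\in[m],\ p\in[L].
\]
At least $L$ of them are positive, so $\nu>0$. The number indexed by $(j,p)$ is at least $\nu$ exactly when $p\le u_j$. Hence $\sum_j\lfloor u_j\rfloor\ge W$. It exceeds $\nu$ exactly when $p<u_j$, and this happens for at most $W-1<L$ pairs. Hence each $u_j\le L$, and $\sum_j\lceil u_j\rceil\le W-1+m=L$.

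We can therefore give type $j$ its own $\lceil u_j\rceil$ lanes. Fill $\lfloor u_j\rfloor$ of them to load $y_j$, and put any remainder in the last one. Each vehicle draws its lane with probability proportional to the flow of its type in that lane. With $\delta_j=u_j-\lfloor u_j\rfloor$, the expected cost is
\[
c_j=\frac{\lfloor u_j\rfloor\psi(y_j)+\delta_j\psi(\delta_jy_j)}{u_j}\le\psi(y_j).
\]
If $u_j=0$, the count above leaves a lane empty, and we set $c_j=\psi(0)$. Each full lane raises the revenue $R(y_j)/w_j=\nu$, and there are at least $W$ full lanes. So \eqref{eq:cert} holds.

The expression for $c_j$ is continuous in $(u_j,y_j)$, including at integer $u_j$ and at $u_j=0$. The order statistic $\nu$ is continuous in the flows. As all flows tend to zero, so does $\nu$, and $c_j\in[\psi(0),\psi(y_j)]$ tends to $\phi(0)$. Thus the costs are continuous, and equilibria exist in both cases.

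It remains to deduce the bound from \eqref{eq:cert}. Let $f$ be an equilibrium. Let $f'$ be any routing, arranged in strips on divisible roads of widths $W$, with total latency $C'$. Consider a nonempty strip of width $\theta$ with flows $x_j$, and let $y'=\sum_jw_jx_j/\theta$. The function $y\phi(y)$ is convex with derivative $\psi$, so
\[
y'\phi(y')\ge y_j\phi(y_j)+\psi(y_j)(y'-y_j)=y'\psi(y_j)-\nu w_j .
\]
Hence $c_j\le\phi(y')+\nu w_j/y'$. Multiplying by $x_j$ and summing gives
\[
\sum_jc_jx_j\le\phi(y')\sum_jx_j+\nu\theta .
\]
On roads of constant latency, this inequality and the revenue bound hold with $\nu=0$. Sum over all strips and roads, and use \eqref{eq:cert} and \eqref{eq:vi}:
\begin{align*}
C(f)+\sum_i\nu_iW_i&\le\sum_{i,j}c_{ij}f_{ij}\le\sum_{i,j}c_{ij}f'_{ij}\\
&\le C'+\sum_i\nu_iW_i .
\end{align*}
So $C(f)\le C'$, and taking the infimum gives $C(f)\le C^*_W$.
\end{proof}

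\begin{remark}
Suppose that every road has at least two lanes, and that either $m=2$ or all $k_i\le e^2\approx7.39$. By part (a), selfish routing then costs no more than centrally optimal routing with one lane fewer on each road.
\end{remark}

\begin{remark}
For latencies \eqref{eq:bpr}, the tariff is $\sigma$ times the congestion delay. As in Remark~\ref{rem:toll}, it can be replaced by the fixed toll \eqref{eq:toll}. On roads with at least $L\ge m$ lanes, part (b) and Proposition~\ref{prop:divisible} then give the factor $(L/(L-m+1))^\sigma$ for every $k$, with an undifferentiated toll and no holding. By Theorem~\ref{thm:any}, no general local scheme has a smaller factor valid for every $k$.
\end{remark}

\emph{Example. }We return to the two-road network that \cite{source} uses to show the weakness of undifferentiated tolls. Give each road two lanes with latency $y^4$. Human-driven and autonomous vehicles have weights $(2,1)$ on the first road and $(1,2)$ on the second, and each type has demand $2$. The optimum sends each type to the road where its weight is one, at cost $4$. On shared roads the reverse routing is an equilibrium of cost $64$. The toll \eqref{eq:toll} is zero here and does not disturb it.

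Under the sorting policy, both roads have $W=1+2^{-1/5}\approx1.87$. Every routing has $z_1+z_2\ge4$, with equality only for the optimal routing, where $z_1=z_2=2$. That routing is therefore the only minimizer of $\Phi_W$, and so the only equilibrium. Its cost, including all holding time, is $4(2/W)^4\approx5.23$. Table~\ref{tab:values} lists the guarantees that hold on all networks.

\begin{table}[t]
\caption{The Factor $\Lambda(L,m,k)$ for $\sigma=4$, Rounded}
\label{tab:values}
\centering
\begin{tabular}{llccccc}
\toprule
& & \multicolumn{4}{c}{Lanes per road} & Example on\\
\cmidrule(r){3-6}
$k$ & Types & $1$ & $2$ & $3$ & $4$ & shared roads, $k^\sigma$\\
\midrule
2 & $m=2$ & 1.74 & 1.31 & 1.19 & 1.14 & 16\\
2 & $m>L$ & 1.74 & 1.32 & 1.20 & 1.15 & 16\\
3 & $m=2$ & 2.41 & 1.51 & 1.31 & 1.22 & 81\\
3 & $m>L$ & 2.41 & 1.55 & 1.34 & 1.25 & 81\\
\bottomrule
\end{tabular}
\end{table}

\section{CONCLUSION AND FUTURE WORK}

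We studied heterogeneous networks in which each road can sort and meter its own traffic. For BPR latencies of a common degree, this restores a convex potential. One fixed undifferentiated toll then brings every equilibrium within the factor $\Lambda$ of the optimum, for every demand. No local policy with fixed demand-independent tolls has a better worst case. A general local scheme can have a guarantee independent of the asymmetry exactly when there are at least as many lanes as types.

Several questions remain open.
\begin{itemize}
\item For general local schemes, our lower bounds match only asymptotically in $k$, and only up to a constant factor when $m>L$. The exact value at moderate $k$ would be of practical interest, particularly when holding is forbidden.
\item Our lower bounds concern a single rule applied to all roads. A controller designed for one known network may do better.
\item We assumed that lane assignments are obeyed, that changing lanes between roads is free, and that held vehicles do not obstruct others. A dynamic model is needed to account for these effects.
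\end{itemize}

\end{document}
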